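# Hub-Based Platoon Formation in Acyclic Networks with Unknown Travel Times: The Worst-Case Price of Decentralization and the Value of Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor and for every acyclic road network, how much can be lost when hubs form truck platoons without communicating. Trucks follow prescribed routes and enter as Poisson processes with known constant rates. The travel time of each link is random, stays fixed once drawn, and is observed at the downstream end of the link. The loss of a policy is its waiting cost plus the savings forgone by platoon leaders. We first give a communication-free policy whose loss is at most $17\sqrt s$ times that of a clairvoyant central coordinator, where $s$ is the Horton–Strahler number of the network. We next show that every acyclic network has an instance where this ratio is at least $\sqrt{s-1}/6$, even if the hubs know all future entries and send unlimited information downstream. Information sent upstream is far more useful. On any tree with a common destination, a single message of $\beta$ bits per link makes the worst-case ratio $\Theta(\sqrt{1+s2^{-\beta}})$. Finally, we give networks where centralized coordination earns almost all of the possible platooning benefit, while policies without upstream communication earn almost none. The lower bounds use widely dispersed travel times.

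## I. Introduction

### A. Motivation

A truck saves fuel by following another truck closely. Hubs let trucks collect into platoons, at the expense of waiting. A basic design decision is whether the hubs must be connected to a common information system or can be operated separately.

Johansson, Nekouei, Sun, Johansson and Mårtensson [1] compared these options for a corridor. In their simulation of three Swedish hubs, decentralized policies came within $3.5\%$ of the profit obtained when each hub informs its successor, and within $8\%$ of the centralized profit. Travel-time uncertainty changed little. They left general network topologies for future work.

We ask on which networks the guarantee suggested by this experiment holds, and what must be communicated when it does not.

### B. Related work

Optimal release rules for one hub were derived in [2], [3]. The policies in [1] optimize one hub at a time and have no guarantee for the whole system. Platooning games with uncertain travel times were studied in [4].

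The same trade-off appears in message aggregation. Distributed algorithms for adversarial arrivals on rooted trees were analyzed in [5]–[7]. In that setting even chains are difficult: the ratio in [7] grows as the square root of the chain length when transmissions are expensive.

For Poisson arrivals, Mari et al. [8] obtained a constant ratio on rooted trees. Lu, Ren and Liu [9] improved it to $2.111$ and allowed each request to need an arbitrary set of resources. Their result is the closest to our upper bound, and it also pairs nested service periods with a lower bound on the clairvoyant cost. Service in [8], [9] is instantaneous, so one clock synchronizes all resources. We show that no universal constant survives when travel times are unknown and control is decentralized, and we identify what replaces it on each network.

We use several existing ideas. Power-of-two periods are classical in inventory theory [10]. Following one preferred incoming link is a variant of heavy-path decomposition [11], applied to the stream order of Horton and Strahler [12]. The continuity of smoothed entropy under transport is an argument of Polyanskiy and Wu [13].

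### C. Contributions

The following results hold in the model of Section II, which has constant Poisson rates and travel times that are drawn once.

- We give a decentralized policy that is within $17\sqrt s$ of the clairvoyant loss on every acyclic network, for all routes, rates and benefits.
- We prove a lower bound of the same order on each acyclic network. It covers all policies that use upstream information, including nonperiodic policies, partial releases and signaling through release times.
- On trees with a common destination, we determine the worst-case value of $\beta$ feedback bits per link up to a constant factor. A bounded ratio requires $\log_2s-O(1)$ bits, and $\lceil\log_2 s\rceil$ bits suffice.
- We show that the separation also occurs for profit, which is the criterion of [1].

### D. Outline

Section II describes the model. Section III presents the decentralized policy, and Section IV compares distributed and centralized policies. Section V treats feedback, and Section VI treats profit. Section VII concludes. The proofs are in the appendices.

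## II. System model

Let $G$ be a finite directed acyclic graph with $H$ hubs and a nonempty set $E$ of links. Parallel links are allowed. A *route* is a directed path. An *instance* on $G$ specifies:

- a rate $\lambda_r\ge0$ for each route $r$;
- a benefit $b_e\ge0$ per follower truck on each link $e$;
- a waiting cost $c>0$ per truck and unit time;
- a distribution for the vector $k=(k_e)$ of bounded nonnegative travel times.

All hubs know the instance. From time zero, trucks enter the routes as independent Poisson processes. The vector $k$ is drawn once, independently of the entries. Trucks can wait at hubs, and those released on the same link at the same time form a platoon.

As in [1], a platoon of $u$ trucks on link $e$ earns $b_e(u-1)$. Consider the trucks that enter during $[0,T]$. Let $n_e$ be the number of platoons on $e$ that contain such a truck, and let $W_T$ be their total waiting time. The *loss* is

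$$C_T=\sum_e b_en_e+cW_T,\qquad J=\limsup_{T\to\infty}\frac{\mathbb E C_T}{T}. \tag{1}$$

The profit per unit time is $B-J$, where $B=\sum_r\lambda_r\sum_{e\in r}b_e$ does not depend on the policy. We assume $B>0$.

Let $\omega$ consist of all entry times and routes, past and future, and a random seed independent of $k$. Let $\mathcal F_h$ be generated by $\omega$ and the travel times of all links on directed paths that end at hub $h$. We distinguish three information structures.

- **Decentralized.** Each hub uses a clock and the history of its own arrivals, including the routes of those trucks.
- **Distributed.** The releases at hub $h$ are $\mathcal F_h$-measurable.
- **Centralized.** The releases are arbitrary measurable functions of $(\omega,k)$.

A travel time is first observed at the downstream end of its link. The distributed class therefore contains every scheme whose messages move in the direction of traffic, such as the distributed scheme of [1]. By induction along a topological order, it also contains the decentralized class. The infima of $J$ over the classes thus satisfy $J_{\rm cen}\le J_{\rm dis}\le J_{\rm dec}$.

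Define the *order* of a hub recursively, and give each link the order of the hub where it starts. A hub without incoming links has order $1$. At any other hub, let $a$ be the largest order of an incoming link. The hub has order $a+1$ if at least two incoming links have order $a$, and order $a$ otherwise. The *Horton–Strahler number* $s$ of $G$ is the largest order of a link.

A corridor has $s=1$. A tree directed toward its root has $s\le\log_2H$. An $n\times n$ grid directed north and east has $s=n-1$.

*Remark.* Unlike [1], we use continuous time and constant rates, and trucks know their own routes and leave the network at hubs. Independent random exits, as in [1], correspond to a particular choice of the rates $\lambda_r$. Our travel times represent conditions that persist over many releases, rather than independent noise for each platoon.

## III. Decentralized release policy

Delete the routes and links that carry no traffic. This does not increase any order.

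### A. Release periods

We first assign a frequency $x_e$ to each link and a tolerated delay $y_r$ to each route.

**Lemma 1.** *There exist $x_e,y_r\ge0$ such that, with $a_{re}=(1-x_ey_r)^+$,*

$$cy_r=\sum_{e\in r}b_ea_{re}\quad\text{for every } r, \tag{2}$$

$$\sum_{r\ni e}\lambda_ry_ra_{re}\le1\quad\text{for every } e,\text{ with equality if }x_e>0. \tag{3}$$

*Proof.* See Appendix A.

Fix a parameter $\sigma\ge1$. If $x_e>0$, let the period $\tau_e$ be the largest number $2^j$, $j\in\mathbb Z$, not exceeding $1/(\sqrt\sigma\,x_e)$. Let $P$ be the largest period, or $1$ if there is none.

### B. Release rule

Each hub with incoming links selects one of largest order as its *lead link*. Hub $h$ then acts as follows.

1. It sets $\phi_h$ to the arrival time of the first platoon on its lead link. If it has no incoming link, it sets $\phi_h=0$.
2. On each outgoing link, it holds all trucks until the first time in $\phi_h+P\mathbb Z_{\ge0}$ at which a truck is waiting for that link. It releases them at that time.
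3. From then on, a truck of route $r$ that needs link $e$ leaves at once if $x_ey_r<1/2$. Otherwise it leaves at the first *tick* in $\phi_h+\tau_e\mathbb Z$ at or after its arrival.

Each truck can make the comparison in step 3 itself, so it need not disclose its full route.

**Theorem 1.** *For every instance on an acyclic network with Horton–Strahler number $s$, the policy above with $\sigma=s$ has loss at most $17\sqrt s\,J_{\rm cen}$.*

*Proof.* See Appendix A.

Consecutive hubs joined by a lead link have aligned ticks. A truck can fall out of step only when it arrives over another link, which happens at most $s-1$ times before its destination. Shortening the periods by a factor $\sqrt s$ balances these extra waits against the cost of extra platoons.

## IV. Distributed and centralized release policies

We call the travel times *$L$-uniform* if they are independent and uniform on $[L,2L]$.

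### A. Centralized case

A central coordinator can align the whole network when $L$ is large.

**Lemma 2.** *Fix the network, the rates, the benefits and $c$. Put $b=\sum_eb_e$ and $\Lambda=\sum_r\lambda_r$. With $L$-uniform travel times,*

$$\limsup_{L\to\infty}J_{\rm cen}\le\sqrt{2bc\Lambda}.$$

*This bound is achieved by periodic timetables that depend on $k$ but not on the entry times.*

*Proof.* See Appendix B.

### B. Distributed case

**Theorem 2.** *Every acyclic network with Horton–Strahler number $s$ has an instance, with $L$-uniform travel times for some $L$, in which*

$$J_{\rm dis}\ge\tfrac16\sqrt{s-1}\;J_{\rm cen}.$$

*Proof.* See Appendix C.

Taking suprema over the instances on a fixed acyclic network, Theorems 1 and 2 give

$$\max\Big\{1,\frac{\sqrt{s-1}}6\Big\}\le\sup\frac{J_{\rm dis}}{J_{\rm cen}}\le\sup\frac{J_{\rm dec}}{J_{\rm cen}}\le17\sqrt s .$$

Hence decentralization has a bounded price on a family of acyclic networks exactly when their Horton–Strahler numbers are bounded. Downstream communication improves the worst-case ratio by at most a constant factor.

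The proof tracks the entropy of the release time of a randomly chosen truck. When two streams of platoons merge, either they were released frequently or they mostly miss each other, which raises the entropy. Waiting is the only way to lower it again.

*Remark.* On a tree directed toward its root, the bound of Lemma 2 holds for every $L$: offset each timetable by the travel time to the root. By (10) below, a constant multiple of $\sqrt s$ central headways is then a large enough $L$ for Theorem 2. If the underlying undirected graph has cycles, the proof of Lemma 2 uses simultaneous Diophantine approximation, and $L$ may have to be very large.

## V. Release policies with feedback

In a *merging network*, every hub except the root has exactly one outgoing link, and all routes end at the root.

Let $\beta\ge0$ be an integer and $M=2^\beta$. In a *$\beta$-bit policy*, each hub $h$ other than the root receives one message $m_h\in\{0,\dots,M-1\}$ from its successor. The message is sent at a prearranged time, so its timing carries no information. The releases at $h$, and the messages that $h$ sends, may depend on $\mathcal F_h$ and $m_h$. Let $J_\beta$ be the infimum of the loss over these policies.

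**Theorem 3.** *On every merging network with Horton–Strahler number $s$,*

$$\max\Big\{1,\frac1{14}\sqrt{\frac{s-1}{2^\beta}}\Big\}\le\sup\frac{J_\beta}{J_{\rm cen}}\le17\sqrt{2+\frac{s-1}{2^\beta}},$$

*where the supremum is over instances whose routes end at the root. The upper bound is achieved by a causal policy that uses only local observations and the messages $m_h$.*

*Proof.* See Appendix D.

Up to a constant factor, every two bits halve the worst-case ratio until it is bounded. Since $s\le\log_2H$, one message of $\lceil\log_2\log_2H\rceil$ bits per link always suffices for a bounded ratio.

## VI. Profit in a corridor with parallel roads

A large loss ratio could be harmless if both losses were small compared with $B$. The next example shows that this need not be the case.

Take hubs $1,\dots,n+1$, with two parallel links from each hub to the next. Trucks enter hub $1$ at total rate $\Lambda$ and follow a uniformly random route to hub $n+1$. Let $b_e=c=1$, so that $B=n\Lambda$.

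**Theorem 4.** *In this network with $L$-uniform travel times,*

$$\frac{B-J_{\rm dis}}{B}\le\Lambda\Big(1+\frac{4n}{L}\Big),\qquad \liminf_{L\to\infty}\frac{B-J_{\rm cen}}{B}\ge1-\frac2{\sqrt{n\Lambda}}.$$

*Proof.* See Appendix E.

Choose $\Lambda=n^{-1/3}$, and take $L$ sufficiently large for each $n$. As $n$ grows, the centralized profit tends to $100\%$ of $B$, and the best distributed profit tends to $0\%$ of $B$.

## VII. Conclusion and future work

With constant Poisson rates and persistent unknown travel times, the worst-case price of decentralization on an acyclic network has order $\sqrt s$. The corridor has the smallest possible value of $s$, which is consistent with the favorable results in [1]. On merging networks, a few bits sent upstream remove the growth in $s$.

These are worst-case statements, and the constants are not tight. Time-varying rates, travel times that change during operation, and networks with directed cycles remain to be characterized. We have also not studied the complexity of solving (2) and (3).

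## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\Lambda=\sum_r\lambda_r$. For $x\in[0,\Lambda]^E$, the right side of (2) is nonincreasing in $y_r$. So (2) has a unique solution $y_r(x)\ge0$, which is continuous in $x$. Let $u_e(x)$ be the resulting left side of (3). By Brouwer's theorem, the map

$$x_e\mapsto\min\{\Lambda,(x_e+u_e(x)-1)^+\}$$

has a fixed point. Since $y(1-x_ey)^+\le1/(4x_e)$, the value $x_e=\Lambda$ would give $u_e\le1/4$, which is impossible at a fixed point. Hence $x_e=(x_e+u_e-1)^+$, which is (3). ∎

For Theorem 1, put $Y=c\sum_r\lambda_ry_r$. It is positive because $B>0$.

**Step 1: every policy has $J\ge\exp(-1)Y$.** Condition on $k$, and consider the trucks that enter in $[0,T]$. For truck $i$ with route $r$, write $y_i=y_r$ and $a_{ie}=a_{re}$. Let $t_{ie}$ be the time at which it would start link $e$ without any waiting. Its *window* on $e$ is $[t_{ie},t_{ie}+y_i]$. Define

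$$\pi_{ie}=b_ea_{ie}\prod_j(1-a_{je}),$$

where $j$ ranges over the other trucks whose window on $e$ contains $t_{ie}$.

A truck that waits more than $y_i$ in total pays at least $cy_i\ge\sum_e\pi_{ie}$, by (2). Every other truck starts each link inside its window.

Order the trucks of this second kind in one platoon on $e$ by $t_{ie}$. Their windows share the release time, so each earlier window contains each later $t_{ie}$. Therefore

$$\sum_i\pi_{ie}\le b_e\sum_ia_{ie}\prod_{j<i}(1-a_{je})\le b_e.$$

It follows that $C_T\ge\sum_{i,e}\pi_{ie}$.

By the Mecke formula [14], the other trucks seen from a given truck still form the original Poisson processes. The number of route-$r'$ windows on $e$ that contain a given time is Poisson with mean at most $\lambda_{r'}y_{r'}$. By (3), the product in $\pi_{ie}$ has expectation at least

$$\exp\Big(-\sum_{r'\ni e}\lambda_{r'}y_{r'}a_{r'e}\Big)\ge\exp(-1).$$

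Now (2) gives $\mathbb EC_T\ge\exp(-1)YT$.

**Step 2: the start-up is negligible.** Let $k_{\max}$ bound the travel times. By induction along a topological order, steps 1 and 2 of the rule finish within $H(P+k_{\max})$ of the time by which every route has had an entry. That time has all moments finite. The trucks that enter during the start-up thus contribute $O(1)$ to $\mathbb EC_T$.

The first platoon on a lead link $e=(g,h)$ leaves at a time in $\phi_g+P\mathbb Z$. Hence

$$\phi_h\equiv\phi_g+k_e\pmod P. \tag{4}$$

**Step 3: waiting.** Cut a route after each link that is not a lead link. Orders never decrease along a route, and they increase strictly at each cut. So there are at most $s$ pieces.

Let $\tau$ be the largest period among the links where the truck uses ticks. If there are no such links, it never waits. Otherwise $\tau\le2y_r/\sqrt\sigma$.

By (4), driving between the hubs within a piece preserves the local time $t-\phi_h$ modulo $P$. At the first hub of the piece, let $w<\tau$ be the time until the next local multiple of $\tau$. Such a multiple is a tick on every link where the truck uses ticks. Its accumulated wait in the piece therefore cannot pass $w$. With $\sigma=s$, its total wait is at most $\sigma\tau\le2\sqrt\sigma\,y_r$.

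**Step 4: total loss.** Step 3 bounds the waiting cost per unit time by $2\sqrt\sigma\,Y$.

A truck that ignores the ticks on $e$ has $a_{re}>1/2$. By (2), the platoons created by such trucks cost at most $2Y$ per unit time.

Since $x_ey_r\le1$ whenever $a_{re}>0$, equations (3) and (2) give

$$\sum_eb_ex_e=\sum_r\lambda_r\sum_{e\in r}b_ea_{re}x_ey_r\le Y.$$

As $1/\tau_e<2\sqrt\sigma\,x_e$, the platoons released at ticks cost at most $2\sqrt\sigma\,Y$ per unit time. Together with Step 1,

$$J\le(2+4\sqrt\sigma)Y\le6\exp(1)\sqrt\sigma\,J_{\rm cen}<17\sqrt\sigma\,J_{\rm cen}. \tag{5}$$

∎

## Appendix B. Proof of Lemma 2

Write $k_e=L\xi_e$ and $\tau_0=\sqrt{2b/(c\Lambda)}$, and fix $\eta\in(0,1)$. Almost surely the $\xi_e$ are linearly independent over $\mathbb Q$. For such a vector, the Kronecker–Weyl theorem [15] states that the curve $u\mapsto u\xi \bmod 1$ is equidistributed in the unit cube.

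The open set of $u>0$ for which every $u\xi_e$ has fractional part in $(1-\eta,1)$ thus has asymptotic density $\eta^{|E|}>0$. With probability tending to one as $L\to\infty$, it meets the interval $(L/\tau_0,(1+\eta)L/\tau_0)$.

In that case choose such a $u$, put $\tau=L/u$, and release all waiting trucks at the multiples of $\tau$. A truck waits $\tau/2$ on average at its first hub, and at most $\eta\tau$ at each later hub. The loss is at most

$$(1+\eta)\,b/\tau_0+c\Lambda\tau_0\big(\tfrac12+|E|\eta\big).$$

Otherwise use the period $\tau_0$, whose loss is bounded independently of $L$. Let $L\to\infty$, and then $\eta\to0$. ∎

## Appendix C. Proof of Theorem 2

We prove a bound that also serves Theorem 3. Suppose that the releases at each hub $h$ are determined by $\mathcal F_h$ and a variable $m_h$ with at most $M$ values. This variable may depend arbitrarily on $(\omega,k)$. Distributed policies have $M=1$. We may assume $s\ge2$.

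### 1) The instance

Build a rooted tree whose nodes are paths in $G$. Its root $o$ is a single link of order $s$. For a node $q$, let $e(q)$ be its first link and $h(q)$ its first hub.

- If $h(q)$ has order $1$, then $q$ is a leaf.
- Otherwise, if a link entering $h(q)$ has the same order as $h(q)$, prepend it to obtain the only child of $q$.
- In the remaining case, choose two entering links whose order is one less. Prepending them gives two children $q_1,q_2$.

Let $\mathcal B$ be the set of nodes with two children, and let $\mathcal C$ be the set of their children. There are $2^{s-1}$ leaves. Let $p_q$ be the fraction of leaves at or below $q$. Then $p_{q_i}=p_q/2$ for $q\in\mathcal B$, and

$$\sum_{q\in\mathcal B}p_q=\sum_{q\in\mathcal C}p_q=s-1.$$

The leaves are the routes, each with rate $\lambda$. Use $L$-uniform travel times, and set

$$c=\frac1{2^{s-1}\lambda},\qquad b_e=\frac1{s-1}\sum_{q\in\mathcal C:\,e(q)=e}p_q.$$

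Then $\sum_eb_e=c\Lambda=1$, and Lemma 2 gives $\limsup_{L\to\infty}J_{\rm cen}\le\sqrt2$.

Fix $T\ge L$ and $\eta\in(0,1/2]$. Condition on the numbers of entries on the routes during $[0,T]$, and suppose that each is at least $(1-\eta)\lambda T$. The entry times are now independent and uniform. All expectations below are conditional on these numbers.

Tag a truck by choosing a route uniformly, and then one of its trucks uniformly. Let $W$ be its expected total wait, which we may assume finite. Let $X=\sum_eb_e\mathbb En_e/T$. Then

$$\mathbb EC_T/T\ge X+(1-\eta)W. \tag{6}$$

Read all times modulo $T$. Given $(\omega,k)$, and given that the tagged route lies at or below $q$, let $\nu_q$ and $\mu_q$ be the laws of the truck's arrival and release times at $h(q)$. Let $w_q$ be its mean wait there. Thus $\sum_qp_q\mathbb Ew_q=W$.

### 2) Notation and two lemmas

On the circle of length $T$, let $\ell=1/T$ be the uniform density. Let $U$ be the wrapped uniform density on $[L,2L]$. For a scale $\delta>0$ chosen later, let $K$ be the wrapped density $\exp(-|t|/\delta)/(2\delta)$.

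Write $D$ for relative entropy and $\mathrm{TV}$ for total variation distance. Define

$$\Phi(\mu)=D(K*\mu\,\|\,\ell),\qquad \varepsilon(\mu)=\mathrm{TV}(U*\mu,\ell),\qquad d(f,g)=\|\sqrt f-\sqrt g\|_2,$$

$$S(f_1,f_2)=\tfrac12\sum_{i=1}^2D\big(f_i\,\big\|\,\tfrac12(f_1+f_2)\big).$$

We use the joint convexity of $D$ and the standard inequalities $d^2\le D\le\chi^2$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$; see [16] for these distances.

If $\nu$ is the empirical law of $N$ independent uniform points and $f$ is a density, then $\mathbb E\chi^2(f*\nu\,\|\,\ell)=(T\int f^2-1)/N$. We have $K\le1/(2\delta)+1/T$ and $U\le1/L$. So at every leaf $q$,

$$\mathbb E\Phi(\nu_q)\le\frac1{\lambda\delta},\qquad\mathbb E\varepsilon(\nu_q)\le\frac1{\sqrt{\lambda L}}. \tag{7}$$

**Lemma 3.** *If $\mu$ and $\nu$ have a coupling with mean distance at most $w$, then $|\Phi(\mu)-\Phi(\nu)|\le w/\delta$.*

*Proof.* We follow [13]. The function $\varphi=\ln(T\,K*\nu)$ is $1/\delta$-Lipschitz. Since $D(K*\mu\,\|\,K*\nu)\ge0$,

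$$\Phi(\mu)\ge\int\varphi\,(K*\mu)\ge\int\varphi\,(K*\nu)-w/\delta=\Phi(\nu)-w/\delta.$$

Now exchange $\mu$ and $\nu$. ∎

**Lemma 4.** *Put $\Gamma_\mu=U*\sqrt{K*\mu}$. If $\mu$ is supported on at most $n$ points, then*

$$\int\Gamma_\mu^2\le8\delta n/T+2\varepsilon(\mu).$$

*Proof.* Let $K'$ be the kernel $K$ with scale $2\delta$, and put $Q=U*K'$. Subadditivity of the square root gives $\sqrt K\le\sqrt{8\delta}\,K'$. If $\mu$ has masses $v_j$ at points $t_j$, it also gives

$$\Gamma_\mu(t)\le\sqrt{8\delta}\sum_j\sqrt{v_j}\,Q(t-t_j).$$

Put $z(t)=8\delta\sum_jQ(t-t_j)$. The Cauchy–Schwarz inequality gives $\Gamma_\mu^2\le z\,(Q*\mu)$, and Jensen's inequality gives $\Gamma_\mu^2\le U*K*\mu$. Use the first bound where $z\le1$ and the second elsewhere:

$$\Gamma_\mu^2\le z/T+(Q*\mu-\ell)^++(U*K*\mu-\ell)^+.$$

The first term integrates to at most $8\delta n/T$. Each of the others integrates to at most $\varepsilon(\mu)$, because convolution contracts total variation. ∎

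### 3) Misaligned streams force waiting

For $q\in\mathcal B$, let $f_i$ be $K*\mu_{q_i}$ translated by $k_{e(q_i)}$, and put $S_q=S(f_1,f_2)$. Since $K*\nu_q=(f_1+f_2)/2$,

$$\Phi(\nu_q)=\tfrac12\Phi(\mu_{q_1})+\tfrac12\Phi(\mu_{q_2})-S_q.$$

At a node with one child $q'$, we have $\Phi(\nu_q)=\Phi(\mu_{q'})$. At every node, Lemma 3 gives $\Phi(\mu_q)\le\Phi(\nu_q)+w_q/\delta$. Multiply by $p_q$, sum over the tree, and use (7):

$$\mathbb E\Phi(\mu_o)+\sum_{q\in\mathcal B}p_q\mathbb ES_q\le A:=\frac{W+1/\lambda}{\delta}. \tag{8}$$

Let $\bar\mu_q=\mathbb E[\mu_q\mid\mathcal F_{h(q)}]$. For $q\in\mathcal B$, let $\alpha_{q,i}$ be $K*\bar\mu_{q_i}$ translated by $k_{e(q_i)}$. We claim that

$$\sum_{q\in\mathcal B}p_q\,\mathbb E\,d^2(\alpha_{q,1},\alpha_{q,2})\le\kappa A, \tag{9}$$

with $\kappa=4$ if $M=1$, and $\kappa=24$ in general.

If $M=1$, then $\alpha_{q,i}=f_i$. The triangle inequality through $(f_1+f_2)/2$ gives $d^2(f_1,f_2)\le4S_q$. So (9) follows from (8).

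For general $M$, put $g_i=\mathbb E[f_i\mid\mathcal F_{h(q)}]$ and $I_q=\frac12\sum_iD(g_i\|\alpha_{q,i})$. Convexity gives $\mathbb ES(g_1,g_2)\le\mathbb ES_q$.

The translation by $k_{e(q_i)}$ is $\mathcal F_{h(q)}$-measurable. After it is undone, $\alpha_{q,i}$ is the conditional expectation of $g_i$ given the smaller field $\mathcal F_{h(q_i)}$. Hence

$$\mathbb ED(g_i\|\ell)=\mathbb E\Phi(\bar\mu_{q_i})+\mathbb ED(g_i\|\alpha_{q,i}).$$

Apply Lemma 3 to the conditional expectations of $\nu_q$ and $\mu_q$ given $\mathcal F_{h(q)}$. This yields

$$\mathbb E\Phi(\bar\mu_q)\ge\tfrac12\sum_i\mathbb E\Phi(\bar\mu_{q_i})+\mathbb EI_q-\mathbb ES_q-\mathbb Ew_q/\delta.$$

At a node with one child $q'$, the same argument gives $\mathbb E\Phi(\bar\mu_q)\ge\mathbb E\Phi(\bar\mu_{q'})-\mathbb Ew_q/\delta$. At a leaf, $\Phi(\bar\mu_q)\ge0$. At the root, convexity gives $\mathbb E\Phi(\bar\mu_o)\le\mathbb E\Phi(\mu_o)$. Summing with weights $p_q$ and using (8),

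$$\sum_{q\in\mathcal B}p_q\mathbb EI_q\le A+W/\delta\le2A.$$

The triangle inequality along $\alpha_{q,1},\,g_1,\,(g_1+g_2)/2,\,g_2,\,\alpha_{q,2}$ gives

$$d^2(\alpha_{q,1},\alpha_{q,2})\le8\big(I_q+S(g_1,g_2)\big).$$

This proves (9) with $\kappa=24$.

### 4) Aligned streams force frequent releases

Fix $q\in\mathcal B$. The links $e(q_1)$ and $e(q_2)$ are distinct and end at the same hub. By acyclicity, neither lies upstream of $h(q_1)$ or $h(q_2)$. Their travel times are therefore independent of each other and of $(\bar\mu_{q_1},\bar\mu_{q_2})$. Averaging over these two travel times,

$$\mathbb E\,d^2(\alpha_{q,1},\alpha_{q,2})=2-2\,\mathbb E\int\Gamma_{\bar\mu_{q_1}}\Gamma_{\bar\mu_{q_2}}\ge2-\sum_i\mathbb E\int\Gamma_{\bar\mu_{q_i}}^2.$$

Now fix $q\in\mathcal C$. Given $\mathcal F_{h(q)}$, the measure $\mu_q$ takes at most $M$ values $\mu^{(m)}$, with probabilities $\theta_m$. Thus $\Gamma_{\bar\mu_q}\le\sum_m\sqrt{\theta_m}\,\Gamma_{\mu^{(m)}}$. The Cauchy–Schwarz inequality and Lemma 4 give

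$$\mathbb E\int\Gamma_{\bar\mu_q}^2\le M\,\mathbb E\int\Gamma_{\mu_q}^2\le M\,\mathbb E\big[8\delta n_{e(q)}/T+2\varepsilon(\mu_q)\big].$$

Without waiting, $\mu_q$ would be a mixture of translates of the entry laws at the leaves. Translating $U$ by $w$ changes it by at most $w/L$ in total variation. Each route lies at or below exactly $s-1$ nodes of $\mathcal C$. With (7), these facts give

$$\sum_{q\in\mathcal C}p_q\mathbb E\varepsilon(\mu_q)\le(s-1)\Big(\frac WL+\frac1{\sqrt{\lambda L}}\Big).$$

### 5) Conclusion

Insert the last three displays into (9), and use the definition of $b_e$:

$$2(s-1)\Big[1-8M\delta X-\frac{2MW}L-\frac{2M}{\sqrt{\lambda L}}\Big]\le\kappa\,\frac{W+1/\lambda}\delta.$$

Choose

$$\rho=\frac12\sqrt{\frac{s-1}{\kappa M}},\qquad\delta=\frac1{8M\rho},$$

so that $2(s-1)\delta/\kappa=\rho$. Rearranging gives

$$X+W\ge\frac{\rho-1/\lambda-2M\rho/\sqrt{\lambda L}}{1+2M\rho/L}. \tag{10}$$

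The condition on the entry numbers holds with probability tending to one as $T\to\infty$. Letting $\eta\to0$ in (6), we find that $J$ is at least the right side of (10) for every policy under consideration.

Take $\lambda$ large, and then $L$ large. The resulting lower bound on $J/J_{\rm cen}$ approaches

$$\frac\rho{\sqrt2}=\sqrt{\frac{s-1}{8\kappa M}}. \tag{11}$$

For $M=1$ and $\kappa=4$, this exceeds $\sqrt{s-1}/6$. ∎

## Appendix D. Proof of Theorem 3

**Lower bound.** Orders do not decrease along paths, so some link of order $s$ enters the root. Use it as $o$ in Appendix C. Then all routes end at the root. The claim follows from (11) with $\kappa=24$, since $\sqrt{192}<14$.

**Upper bound.** Run the policy of Section III with $\sigma=2+(s-1)/M$.

If link $f$ follows link $e$, every route through $e$ also uses $f$. If $x_f<x_e$, the sum in (3) would equal $1$ for $e$ and exceed $1$ for $f$. Hence $x_f\ge x_e$. Each truck therefore uses ticks on a final part of its route, and the periods along that part do not increase.

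Messages are passed from the root toward the leaves, at prearranged times after a time $T_1$. A hub $h$ whose outgoing link has period $\tau$ moves its ticks to

$$\phi_h+m_h\tau/M+\tau\mathbb Z.$$

Suppose that the start-up has finished by $T_1$. For each incoming link $e=(g,h)$, hub $h$ knows $\phi_g+k_e$ modulo $P$ from the first platoon on $e$. If $e$ also has period $\tau$, the hub chooses $m_g$ so that platoons released at the ticks of $g$ wait less than $\tau/M$ for a tick of $h$. On the lead link, (4) shows that $m_g=m_h$ makes this wait zero. All other messages are $0$.

Let $\tau$ now be the largest period that a given truck uses. The first time it meets a period, it waits less than that period. These waits sum to less than $2\tau$. Any other positive wait follows a link that is not a lead link and is less than $\tau/M$. There are at most $s-1$ such waits. The total is at most $\sigma\tau$, so Step 4 of Appendix A applies.

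If the start-up has not finished by $T_1$, hubs that lack an observation send $0$. In the long run, a truck still waits at most $P$ per hub. The loss on this event is thus bounded independently of $T_1$, and its probability tends to zero as $T_1\to\infty$. The last inequality in (5) is strict, so a sufficiently large $T_1$ gives the claim. ∎

## Appendix E. Proof of Theorem 4

The centralized bound is Lemma 2 with $b=2n$.

Fix a distributed policy, and consider the $N$ trucks that enter in $[0,T]$. Call the two links leaving hub $h$ *stage $h$*. A truck is *prompt at $h$* if, for every $1\le j\le h$, it waits at most $j$ in total at hubs $h-j+1,\dots,h$.

The number of stages at which a truck is not prompt is at most its total wait. This follows from the covering argument of the rising sun lemma. Take the last such stage and an interval of hubs that witnesses it, and repeat with the stages before that interval. The chosen intervals are disjoint and cover all these stages, and each contains more waiting than its length.

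A platoon with $u$ members, of which $u'$ are prompt, earns $u-1\le(u-u')+\binom{u'}2$. The waiting cost cancels the terms $u-u'$. So the profit $nN-C_T$ is at most the number of prompt pairs that share a platoon, summed over the stages.

Consider such a pair at stage $h$. Let $j\in\{1,\dots,h\}$ be the number of consecutive stages, ending at $h$, on which the two routes agree. Put $g=h-j+1$. The trucks use the same links from hub $g$ onward and leave hub $h$ together. By promptness, their arrival times at hub $g$ differ by at most $j$.

**Case $j=h$.** Two routes agree in this way with probability $2^{-h}$, and the entry times differ by at most $h$. The expected number of such unordered pairs is at most $\Lambda^2Th2^{-h}$.

**Case $j<h$.** This pattern has probability $2^{-j-1}$, and the trucks use different links at stage $g-1$. Let $\Delta$ be the difference of their release times at hub $g-1$, and let $\Delta_0$ be its value without waiting. Both are $\mathcal F_{g-1}$-measurable. The difference $Z$ of the two travel times is independent of $\mathcal F_{g-1}$ and has density $\psi(z)=(L-|z|)^+/L^2$.

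The pair can be counted only if $|\Delta-\Delta_0|\le n$ and $|\Delta+Z|\le j$. Given $\mathcal F_{g-1}$, this has probability at most $2j\,\psi^*(\Delta_0)$, where

$$\psi^*(z)=\max_{|v-z|\le2n}\psi(v),\qquad\int\psi^*=1+\frac{4n}L.$$

Given the routes and $k$, the quantity $\Delta_0$ is the difference of the entry times plus a constant. Integrating over the two Poisson entry times bounds the expected number of unordered pairs by $\Lambda^2Tj2^{-j-1}(1+4n/L)$.

Finally, $\sum_{j<h}j2^{-j-1}+h2^{-h}=1-2^{-h}<1$. Summing over the $n$ stages gives

$$B-\mathbb EC_T/T\le n\Lambda^2(1+4n/L).$$

Divide by $B=n\Lambda$. ∎
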